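# Assortment bandits with hidden traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multinomial logit (MNL) bandit for a seller who observes only sales. A round without a sale may mean that a customer declined or that nobody came, and the arrival probabilities are hidden and adversarial. We show that this leaves the minimax regret unchanged up to logarithms. With $N$ products, our algorithm has regret $\tilde O(\sqrt{N\cdot\mathsf{OPT}})$, where $\mathsf{OPT}$ is the revenue of the best assortment over the horizon. It handles any downward-closed family of assortments and needs no market-share information. As in bandits with adversarial scaling, it uses collected revenue to measure time. We also show that hidden traffic does have a cost: square-root regret requires a nearly linear number of assortment changes, whereas logarithmically many per product suffice when arrivals are observed.

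## 1 Introduction

The MNL-bandit is a basic model for learning which products to offer. A seller repeatedly displays a subset of $N$ products, called an assortment. Each customer buys one of them or leaves, with probabilities governed by unknown preference weights. Since products take sales from one another, the seller must weigh the risk of losing a customer against that of diverting her to a cheaper product. For $T$ customers and a limit on the assortment size, the minimax regret is $\tilde\Theta(\sqrt{NT})$ [AAGZ19, CW18].

This guarantee assumes that the seller sees the customers who leave. A shop or a vending machine usually records only transactions, and its traffic varies in ways that it cannot predict. This is a classical obstacle in demand estimation. If each period has one assortment and its own unknown arrival rate, then rescaling all the weights can be offset by changing the rates [VvRR12, AV21]. The scale determines how much substitution occurs, and hence which assortment is best. The usual remedy is to supply the seller's market share from another source.

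Hidden traffic multiplies the revenue of every assortment by one unobserved number. This is the *adversarial scaling* of Lykouris, Mirrokni, and Paes Leme [LMP20]. For unrelated arms, they randomize so that all arms face the same scaling, and they let the collected reward stand in for the unknown number of effective samples. Applied directly, their algorithms treat each of exponentially many assortments as a separate arm. Sharing information across assortments requires the substitution pattern, which is the part of the model that hidden traffic obscures. To our knowledge, the following question has remained open:

> *Can a seller who sees only sales, under arbitrary traffic, learn as fast as one who sees every customer?*

**Our contribution.** We answer this question affirmatively, up to logarithmic factors. Theorem 3.1 gives regret $\tilde O(\sqrt{N\cdot\mathsf{OPT}})$ with high probability against an adaptive adversary. It also gives regret $\tilde O(N/\Delta)$ when every suboptimal assortment loses at least a fraction $\Delta$ of the optimal revenue. We know of no earlier square-root bound for this setting that is polynomial in $N$ for general assortment sizes.

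The bound also compares well with [AAGZ19] when a customer arrives in every round. At the cost of logarithms, it replaces $T$ by $\mathsf{OPT}\le T$, and it depends on the largest weight logarithmically rather than through a square root.

The algorithm randomizes between a candidate assortment and a reference, and stops when the reference has earned a fixed revenue. All such batches contain nearly the same unknown traffic, so the adversary's whole sequence reduces to one scalar. We do not need to identify this scalar. Across batches, each product's sales are approximately an affine function of total sales. This leaves $N$ two-dimensional problems, and we show that they allow only $\tilde O(N)$ prediction mistakes at each accuracy.

Section 4 gives two attacks. Constant light traffic makes the standard MNL algorithm incur linear regret. Drifting traffic affects every algorithm: with $W$ assortment changes, the optimal worst-case regret is $\tilde\Theta(T\sqrt{N/W})$.

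**Related work.** Three lines of work are closest to ours.

- *Assortment bandits.* MNL learning with a capacity constraint goes back to [RSS10]. Agrawal, Avadhanula, Goyal, and Zeevi [AAGZ19] obtain $\tilde O(\sqrt{NT})$ regret by repeating an assortment until a customer declines. Chen and Wang [CW18] prove the matching lower bound. Cai et al. [CCHZZ26] let the arrival rate be a parametric function of the seller's decision, whereas ours is an arbitrary function of the past. If the preference weights are adversarial too, the regret is essentially that of treating assortments as unrelated arms [HWC21].
- *Estimation from sales data.* Talluri and van Ryzin [TvR04] treat unobserved no-purchases with a constant arrival probability. Vulcano, van Ryzin, and Ratliff [VvRR12] allow varying rates and take the market share as an input. Abdallah and Vulcano [AV21] study identifiability. These works concern estimation from given data and do not bound regret.
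- *Bandits with a common nuisance.* Besides [LMP20], semiparametric bandits [KWS18] use randomization to cancel an adversarial term. There the term is additive and the rewards are linear in known features.

We borrow several other tools. Playing against the outcome of the previous phase comes from dueling bandits [AKJ14]. Testing an optimistic hypothesis and collecting data when it fails follows [JKALS17]. Lemma 3.3 is the exchange argument for barycentric spanners [AK08], run backward in time.

## 2 Model

Product $i\in[N]$ has a known price $r_i\in[0,1]$ and an unknown weight $v_i\in[0,\bar v]$, where $\bar v\ge2$ is a known integer. The feasible assortments form a family $\mathcal F$ that contains all singletons and is closed under taking subsets. The standard example is $\{S:|S|\le K\}$. A customer who is shown $S$ buys $i\in S$ with probability $p_i(S)$ and declines with probability $p_0(S)$, where

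$$p_0(S)=\frac1{1+\sum_{j\in S}v_j},\qquad p_i(S)=v_i\,p_0(S).$$

The revenue per customer is $R(S)=\sum_{i\in S}r_ip_i(S)$. We extend it linearly to distributions over $\mathcal F$, and write $R(S;u)$ for the revenue under other weights $u$. The horizon $T\ge2$ is known. Each round $t=1,\dots,T$ proceeds as follows.

- The seller selects a distribution $\pi^t$ over $\mathcal F$.
- The adversary, who knows the past and $\pi^t$, selects the *traffic* $q^t\in[0,1]$.
- The seller draws $S^t\sim\pi^t$. Product $i\in S^t$ is sold with probability $q^tp_i(S^t)$, and otherwise nothing is sold.
- The seller observes which product was sold, if any.

**Regret.** Let $R^\star=\max_{S\in\mathcal F}R(S)$. We define

$$\mathsf{OPT}=R^\star\sum_t q^t,\qquad \mathsf{Reg}=\sum_tq^t\big(R^\star-R(\pi^t)\big).$$

The expectation of $\mathsf{Reg}$ is the expected lost revenue. The *gap* of $\pi$ is $1-R(\pi)/R^\star$, and $\Delta$ is the smallest positive gap of an assortment.

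We use the following standard fact (see [AAGZ19]).

**Lemma 2.1.** *The value $z(u)=\max_{S\in\mathcal F}R(S;u)$ is nondecreasing in each weight. Some maximizer contains only products with $r_i\ge z(u)$. If all weights are positive, every maximizer does.*

*Proof.* The difference $R(S;u)-z$ has the sign of $\sum_{i\in S}u_i(r_i-z)-z$. Deleting a product with $r_i<z$ increases this expression, strictly if its weight is positive. Once these products are deleted, raising weights cannot decrease it. ∎

## 3 An algorithm robust to hidden traffic

Section 3.1 presents and analyzes the main algorithm. It needs an initial reference that earns a logarithmic fraction of $R^\star$, which we construct in Section 3.2. Throughout, $C$ is a sufficiently large absolute constant and

$$M=(2NT\bar v)^6,\qquad \Lambda=C\log M,\qquad \epsilon_\ell=\frac{2^{-\ell}}{256},\qquad n_\ell=\frac{\Lambda}{\epsilon_\ell^2}.$$

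### 3.1 Optimism with a revenue clock

**Batches.** Fix a reference distribution $\pi_0$ and a candidate $S$. In each round of a *level-$\ell$ batch*, a fresh fair coin decides whether to offer $S$ or a draw from $\pi_0$. The batch ends once the reference rounds have earned revenue at least $n_\ell$. Let $x_i$ be the number of sales of $i$ in the candidate rounds, divided by $n_\ell$, and let $x=\sum_{i\in S}x_i$.

Put $\kappa=1/R(\pi_0)$, which the seller does not know. Each side of the batch receives about $\kappa n_\ell$ customers, whatever the adversary does. About $(\kappa-x)n_\ell$ customers decline $S$, so we expect

$$x_i\approx v_i(\kappa-x)\qquad\text{for all }i\in S. \tag{1}$$

This relation involves only two unknowns, regardless of the other products in $S$.

**Hypotheses.** A *hypothesis* is a pair $(\tilde\kappa,\tilde v)$ whose $N+1$ entries lie in the grid $\{1/M,2/M,\dots,M\}$ and whose *value* $\tilde\rho=\tilde\kappa z$ is at least $1$, where $z=z(\tilde v)$. Its candidate is an assortment $S$ with $R(S;\tilde v)=z$. For $i\in S$, set

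$$\omega_i=\frac{r_i-z}{\tilde\rho},\qquad \lambda_i=\omega_i\tilde\kappa\tilde v_i .$$

Lemma 2.1 gives $\omega_i\in[0,1]$. Since $\sum_{i\in S}\tilde v_i(r_i-z)=z$, the $\lambda_i$ sum to $1$.

After a batch with candidate $S$, the weighted error of the hypothesis in (1) is

$$d_i=\omega_i\big(\tilde v_i(\tilde\kappa-x)-x_i\big)=\lambda_i-g_i,\qquad\text{where }\ g_i=\frac{\lambda_ix}{\tilde\kappa}+\omega_ix_i .$$

A sale of $j$ adds nonnegative amounts to the quantities $n_\ell g_i$. These amounts total $1/\tilde\kappa+\omega_j=r_j/\tilde\rho\le1$. Therefore

$$\sum_{i\in S}d_i=1-\frac1{\tilde\rho}\sum_{i\in S}r_ix_i, \tag{2}$$

so the errors add up to the relative shortfall in revenue. The *deficit* of the batch is

$$D=\max\Big\{0,\ \sum_{i\in S}d_i,\ \max_{i\in S}d_i\Big\}\le1 .$$

**Records.** When the deficit is large, the algorithm repeats the batch and stores the repetition as a *record*. The repetition avoids selection bias. A subscript $b$ denotes the data of record $b$ and the hypothesis under which it was collected.

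One record says little about a product with a small share of sales, so records must be pooled. Pooling all of them, however, could let errors of opposite signs cancel. We therefore pool over a family of subsets.

A *slice* for product $i$ and level $\ell$ is specified by a time interval and an intersection $H$ of at most three open or closed half-planes. It consists of the stored level-$\ell$ records $b$ from that interval with $i\in S_b$ and $(\tilde\kappa_b\tilde v_{bi},\tilde v_{bi})\in H$. A hypothesis $(\tilde\kappa,\tilde v)$ is *plausible* if, for every $i$, every $\ell$, and every corresponding slice $A$,

$$\Big|\sum_{b\in A}\omega_{bi}\big(\tilde v_i(\tilde\kappa-x_b)-x_{bi}\big)\Big|
\le4\epsilon_\ell\,\tilde\kappa\tilde v_i\sum_{b\in A}\omega_{bi}
+\epsilon_\ell\sqrt{\sum_{b\in A}\omega_{bi}x_{bi}}+2\epsilon_\ell^2 . \tag{3}$$

> **Algorithm 1: Optimism with a revenue clock**
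>
> Obtain $\pi_0$ from Algorithm 2. For each phase $\phi=1,2,\dots$:
>
> 1. Discard all records.
> 2. Select a plausible hypothesis of largest value, with candidate $S$. If there is none, offer the empty set until the horizon.
> 3. For $\ell=1,\dots,\phi$, run a level-$\ell$ batch. If its deficit exceeds $256\epsilon_\ell$, run another level-$\ell$ batch, store that batch as a record, and return to step 2.
> 4. When all $\phi$ levels are passed, set $\pi_0\gets S$ and end the phase.

**Theorem 3.1.** *Against any adversary, with probability at least $1-1/T$, Algorithm 1 satisfies both*

$$\mathsf{Reg}=O\Big(\sqrt{N\cdot\mathsf{OPT}}\,\log^2(NT\bar v)\Big)
\qquad\text{and}\qquad
\mathsf{Reg}=O\Big(\frac{N\log^5(NT\bar v)}{\Delta}\Big).$$

The proof uses three lemmas. The first is a standard concentration bound.

**Lemma 3.2.** *Let $Y^1,\dots,Y^T\in[0,1]$ be adapted to a filtration. For an interval of rounds, let $Z$ be the sum of the $Y^t$ and $\bar Z$ the sum of their conditional means. With probability at least $1-2T^3e^{-\Lambda/64}$, every interval satisfies*

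$$|Z-\bar Z|\le\sqrt{\Lambda\min(Z,\bar Z)}+\Lambda .$$

*In particular, $\bar Z/2-2\Lambda\le Z\le2\bar Z+2\Lambda$.*

*Proof.* The conditional variances sum to at most $\bar Z$. Freedman's inequality [Fre75] gives

$$\Pr\big[|Z-\bar Z|\ge s,\ \bar Z\le u\big]\le2e^{-s^2/(2u+2s/3)}.$$

Take $s=(\sqrt{\Lambda u}+\Lambda)/4$ and a union bound over intervals and integers $u\in[T]$. This yields $|Z-\bar Z|\le\frac14\sqrt{\Lambda\bar Z}+\Lambda/2$. Substitute $\bar Z\le\min(Z,\bar Z)+|Z-\bar Z|$ and rearrange. ∎

The second lemma lets us express most hypotheses through later ones, which have been tested on more data.

**Lemma 3.3.** *Consider a finite sequence of nonzero vectors in $\mathbb R^3$ whose entries are integer multiples of $M^{-2}$ in $[0,M^2]$. One can mark $O(\log M)$ terms, including the last, so that the following holds. For every maximal run of unmarked terms, there are at most three linearly independent later terms such that each vector in the run is a linear combination of them with coefficients in $[-2,2]$.*

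*Proof.* Scan backward, keeping a linearly independent list that starts empty. If the current vector is outside the span of the list, mark it and add it. If it is in the span and has a coefficient of absolute value above $2$, mark it and exchange it for the corresponding member. Otherwise leave it unmarked. The list is constant along each unmarked run and has the required property.

After scaling by $M^2$, the vectors are integral. The parallelepiped spanned by a nonempty list then has volume between $1$ and $(2M^4)^3$ in its own dimension. Each exchange at least doubles this volume. Hence there are $O(\log M)$ exchanges for each of the three list sizes. ∎

The third lemma is proved in Section 3.2. Let $J=\lceil\log_2T\rceil+1$.

**Lemma 3.4.** *Suppose $R^\star>1/T$. With probability at least $1-1/(2T)$, Algorithm 2 incurs regret $O(N\Lambda^4)$ and, if it stops, returns $\pi_0$ with $R(\pi_0)\ge R^\star/(68J)$.*

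*Proof of Theorem 3.1.* If $R^\star\le1/T$, then $\mathsf{Reg}\le\mathsf{OPT}\le1$ and both bounds hold. So assume $R^\star>1/T$. We establish three properties: the selected hypothesis is optimistic, a small deficit certifies a small gap, and each level has few records.

We apply Lemma 3.2, conditioning on the past and on $q^t$, to the per-round increments of:

- the revenue in reference rounds, and the number of sales in candidate rounds;
- each quantity $n_\ell g_i$ of the current batch, and their sum;
- for each $i$, $\ell$, and $H$, the candidate sales of $i$, weighted by $\omega_{bi}$, in level-$\ell$ record batches with $(\tilde\kappa_b\tilde v_{bi},\tilde v_{bi})\in H$.

All increments lie in $[0,1]$. The hypothesis of a batch, and whether it will be a record, are determined before it begins. There are at most $M^4$ possible points $(\tilde\kappa\tilde v_i,\tilde v_i)$, from which three half-planes cut $M^{O(1)}$ subsets. For large $C$, all these bounds and Lemma 3.4 therefore hold together with probability at least $1-1/T$. We work on this event from now on.

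Fix a phase and put $\rho=\kappa R^\star\ge1$. We assume inductively that $\rho\le68J$, so that $1\le\kappa\le68T^2$. This holds in the first phase by Lemma 3.4, and the second property will give $\rho\le3$ in the following phase.

Consider a batch with parameters $\epsilon=\epsilon_\ell$ and $n=n_\ell$. Let $2hn$ be its total traffic. The conditional means of its reference revenue sum to $hn/\kappa$. If the batch is completed, that revenue lies in $[n,n+1]$. Since $\Lambda/n=\epsilon^2$, Lemma 3.2 gives

$$|h-\kappa|\le2\epsilon\kappa. \tag{4}$$

The upper bound on $h$ also holds for a batch cut short by the horizon.

**First property: every selected hypothesis has $\tilde\rho\ge\rho$.** In a completed batch, Lemma 3.2 gives

$$|x-h(1-p_0(S))|\le\epsilon\sqrt h+\epsilon^2\le2\epsilon\kappa.$$

Together with (4), this implies $|(\kappa-x)-hp_0(S)|\le4\epsilon\kappa$. For a record $b$ and $i\in S_b$, write

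$$v_i(\kappa-x_b)-x_{bi}=v_i\big(\kappa-x_b-h_bp_0(S_b)\big)+\big(h_bp_i(S_b)-x_{bi}\big).$$

Multiply by $\omega_{bi}$ and sum over a slice. In absolute value, the first terms contribute at most $4\epsilon\kappa v_i\sum_b\omega_{bi}$. By Lemma 3.2, the second terms contribute at most $\epsilon\sqrt{\sum_b\omega_{bi}x_{bi}}+\epsilon^2$. Thus $(\kappa,v)$ satisfies (3) with $\epsilon^2$ to spare.

Now round every entry of $(\kappa,v)$ up to the grid. The right side of (3) does not decrease. The left side changes by at most $T(\kappa+1+T+\bar v)/M\le1/T$. A nonempty slice contains a completed batch, so $n\le T$ and $1/T\le\epsilon^2$. The rounded pair therefore satisfies (3). By Lemma 2.1 its value is at least $\rho\ge1$, so it is a plausible hypothesis, and the property follows.

**Second property: deficits are accurate and bound the gap.** Fix a selected hypothesis. Define $\bar g_i$, $\bar d_i$, and $\bar D$ by replacing each $x_j$ with $\kappa p_j(S)$ in $g_i$, $d_i$, and $D$. Let $g$ denote one of the $g_i$ or their sum. Let $\bar g$ and $\lambda\le1$ be the corresponding single terms or sums. For a completed batch, Lemma 3.2 and (4) give

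$$|g-\bar g|\le2\epsilon\bar g+\epsilon\sqrt{(1+2\epsilon)\bar g}+\epsilon^2\le4\epsilon\max(1,\bar g). \tag{5}$$

If $\bar g\le1$, then $(\lambda-g)_+$ and $(\lambda-\bar g)_+$ differ by at most $4\epsilon$. If $\bar g>1$, then $g\ge1-4\epsilon$, so the first is at most $4\epsilon$ and the second is zero. Hence $|D-\bar D|\le4\epsilon$.

By (2) and the first property,

$$\bar D\ge1-\frac{\kappa R(S)}{\tilde\rho}\ge1-\frac{R(S)}{R^\star}.$$

A hypothesis that passes level $\ell$ thus has $\bar D\le260\epsilon_\ell$, and its candidate has gap at most $260\epsilon_\ell$. In particular, the next reference has gap at most $260/512$, so the next phase has $\rho\le3$. This completes the induction.

In a batch of level $\ell\ge2$, the candidate has passed level $\ell-1$ and the reference has passed level $\phi-1\ge\ell-1$. Since gaps are at most $1$, we obtain for all $\ell$:

$$\text{both sides of a level-}\ell\text{ batch have gap at most }2^{2-\ell}. \tag{6}$$

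We also obtain the following bounds for every level-$\ell$ record, with $\epsilon=\epsilon_\ell$:

$$248\epsilon\le D_b\le524\epsilon,\qquad \sum_id_{bi}\ge-4\epsilon,\qquad \sum_i\omega_{bi}x_{bi}\le2. \tag{7}$$

Indeed, the batch preceding the record had deficit above $256\epsilon$, so $\bar D>252\epsilon$ and $D_b>248\epsilon$. If $\ell\ge2$, passing the previous level gives $\bar D\le520\epsilon$, so $D_b\le524\epsilon$. If $\ell=1$, then $D_b\le1=512\epsilon$. Finally, $\sum_i\bar g_i=\kappa R(S)/\tilde\rho\le1$, so (5) gives $\sum_ig_{bi}\le1+4\epsilon$. This implies the last two bounds in (7).

**Third property: a phase has $O(N\Lambda^2)$ records at each level.** Fix a level with $B$ records, and write $\epsilon=\epsilon_\ell$. For each product $i$, divide the records that contain it into $O(\log M)$ classes according to $\lfloor\log_2(\tilde\kappa_b\tilde v_{bi})\rfloor$. Within each class, in chronological order, apply Lemma 3.3 to

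$$\psi_b=(\tilde\kappa_b\tilde v_{bi},\ \tilde v_{bi},\ 1).$$

Each product then has at most $G$ marked records and at most $G$ unmarked runs, for some $G=O(\Lambda^2)$.

Let $I$ be a set of consecutive records from one unmarked run of product $i$. We claim that

$$\sum_{b\in I}d_{bi}\le12\epsilon\Big(8\sum_{b\in I}\lambda_{bi}+\sqrt{\sum_{b\in I}\omega_{bi}x_{bi}}+2\epsilon\Big). \tag{8}$$

Define the linear function $e_b(\psi)=\omega_{bi}\langle\psi,(1,-x_b,-x_{bi})\rangle$, so that $d_{bi}=e_b(\psi_b)$. Let $\psi^{(j)}$ be the later vectors supplied by Lemma 3.3. There are linear functions $c_j$ on $\mathbb R^3$ such that $\psi_b=\sum_jc_j(\psi_b)\psi^{(j)}$ and $|c_j(\psi_b)|\le2$ for all $b\in I$. Consequently,

$$\sum_{b\in I}d_{bi}=\sum_j\int_0^2\Bigg[\sum_{b\in I:\ c_j(\psi_b)\ge y}e_b(\psi^{(j)})-\sum_{b\in I:\ c_j(\psi_b)\le-y}e_b(\psi^{(j)})\Bigg]dy .$$

Each inner sum ranges over a slice: two half-planes specify the class, and at most one more specifies the condition on $c_j$. The hypothesis behind $\psi^{(j)}$ was selected after all records in $I$ were stored, so it satisfies (3) on that slice. It also belongs to the same class, so its first coordinate is at most $2\tilde\kappa_b\tilde v_{bi}$ for every $b\in I$. Each inner sum is therefore at most $\epsilon$ times the parenthesis in (8), in absolute value. There are at most three indices $j$, two inner sums, and an integral of length two. This proves (8).

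Taking $I$ to be a single record and using (7) shows that $d_{bi}\le120\epsilon$ whenever $b$ is unmarked for $i$. If $b$ is unmarked for all its products, the bound $D_b\ge248\epsilon$ then forces $\sum_id_{bi}\ge248\epsilon$. At most $NG$ other records exist, and each has $\sum_id_{bi}\ge-4\epsilon$. Hence

$$\sum_b\sum_id_{bi}\ge248\epsilon B-252\epsilon NG .$$

For an upper bound, each marked pair $(b,i)$ contributes at most $524\epsilon$ by (7). Apply (8) to each of the at most $NG$ runs. Using $\sum_i\lambda_{bi}=1$, the last bound in (7), and Cauchy–Schwarz, we get

$$\sum_b\sum_id_{bi}\le524\epsilon NG+96\epsilon B+12\epsilon\sqrt{2NGB}+24\epsilon^2NG .$$

Together, these inequalities give $152B\le777NG+17\sqrt{NGB}$, and so $B\le6NG$.

**Summing the regret.** By (4), a level-$\ell$ batch contributes at most $3\rho n_\ell$ to $\mathsf{OPT}$, and at least $n_\ell$ if it is completed. By (6), its regret is $O(\rho\Lambda2^\ell)$.

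Call the batches run after one execution of step 2 a *trial*, and call the highest level started its *depth*. A trial of depth $\ell$ has regret $O(\rho\Lambda2^\ell)$. Every trial except the last of its phase stores a record at its depth. By the third property, a phase has $O(N\Lambda^2)$ trials of each depth. There are $O(\Lambda)$ phases and levels, because completing phase $\phi$ requires $n_\phi\le T$.

Algorithm 2 and the first phase cost $O(N\Lambda^4)$ in total. In later phases $\rho\le3$. Fix $\ell_0\ge1$. The trials of depth at most $\ell_0$ cost $O(N\Lambda^42^{\ell_0})$ altogether. A trial of depth $\ell>\ell_0$ has completed a batch of level $\ell-1$, so it contributes $\Omega(\Lambda4^\ell)$ to $\mathsf{OPT}$. Its regret is $O(2^{-\ell_0})$ times that contribution. Therefore

$$\mathsf{Reg}=O\big(N\Lambda^42^{\ell_0}+2^{-\ell_0}\mathsf{OPT}\big).$$

If $\mathsf{OPT}\ge N\Lambda^4$, optimizing $\ell_0$ gives the first bound. Otherwise it follows from $\mathsf{Reg}\le\mathsf{OPT}\le\Lambda^2\sqrt{N\cdot\mathsf{OPT}}$.

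For the second bound, consider a batch with $2^{2-\ell}<\Delta$. It occurs after the first phase, so its reference is a single assortment, and by (6) it has no regret. Each of the $O(N\Lambda^4)$ trials after the first phase therefore costs $O(\Lambda/\Delta)$. ∎

**Remark 3.5 (optimality).** Let $\mathcal F=\{S:|S|\le K\}$ with $K\le N/4$. Chen and Wang [CW18] show that every policy serving $Q$ observed customers has expected regret $\Omega(\min\{Q,\sqrt{NQ}\})$ on some instance with unit prices and weights at most $2$. This is the special case of our model with $q^t=1$ for $t\le Q$ and $q^t=0$ afterward. For total traffic at most $Q\le T$, the minimax expected regret is thus $\min\{Q,\sqrt{NQ}\}$ up to a factor $O(\log^2(NT\bar v))$, whether or not arrivals are observed.

**Remark 3.6 (computation).** For fixed $\tilde\kappa$, condition (3) separates across products. By Lemma 2.1, it suffices to take the largest admissible $\tilde v_i$ for each product. There are polynomially many distinct slices. Computing $z(\tilde v)$ takes polynomially many calls to an oracle that maximizes a linear function over $\mathcal F$ [Rad92]. Given this oracle, the running time is polynomial in $N$, $T$, and $\bar v$, although the degree is large. The oracle is efficient for matroids. This includes choosing one price per item from a finite menu, with $N$ counting item–price pairs.

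### 3.2 Finding the first reference

A poor reference makes the revenue clock slow and every batch expensive. To find a good one, we explore all products simultaneously and again use collected revenue to decide when to stop.

For $j\in[J]$, let $P_j=\{i:r_i\ge2^{1-j}\}$. Partition $P_j$ into *blocks* by repeatedly removing a largest feasible subset of what remains. Let $s_j(i)$ be the size of the block containing $i$. As in the analysis of greedy set cover [Chv79], every feasible $S\subseteq P_j$ satisfies

$$\sum_{i\in S}\frac1{s_j(i)}\le1+\ln N\le\Lambda. \tag{9}$$

To see this, order $S$ by removal time. When its $k$-th last member is removed, at least $k$ members of $S$ are available. They form a feasible set, so the removed block has size at least $k$.

> **Algorithm 2: Warm-up**
>
> In each round, draw $j\in[J]$ uniformly and take one of the following actions with equal probability.
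>
> - *Explore.* Draw $i\in[N]$ uniformly and offer its block in $P_j$, or the empty set if $i\notin P_j$. Let $X_{ji}$ count the sales of product $i$ in exploration rounds with index $j$.
> - *Exploit.* Offer a feasible $\hat S_j\subseteq P_j$ that maximizes the score $\sum_{i\in S}r_iX_{ji}/s_j(i)$.
>
> Stop when the total revenue reaches $512JN\Lambda^2$. Return the distribution that would be used in the next round.

*Proof of Lemma 3.4.* Apply Lemma 3.2 to the total revenue and to all the counts $X_{ji}$. These bounds hold with the stated probability. Choose $j$ such that $\zeta=2^{1-j}$ lies in $(R^\star/2,R^\star]$. For $i\in P_j$, let $y_i\le v_i$ be the probability that a customer buys $i$ when shown its block. Put $F(S)=\sum_{i\in S}r_iy_i$.

Some feasible $S\subseteq P_j$ has $F(S)\ge\zeta/2$. If a block has total weight at least $1$, that block works. Otherwise $y_i\ge v_i/2$ for all $i\in P_j$. Lemma 2.1 then provides an optimal assortment inside $P_j$, and it has $F\ge R^\star/2$.

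After total traffic $\tau$, the conditional means of $X_{ji}$ sum to $m\,s_j(i)y_i$, where $m=\tau/(2JN)$. By Lemma 3.2 and (9), the score of every feasible $S\subseteq P_j$ lies between $mF(S)/2-2\Lambda^2$ and $2mF(S)+2\Lambda^2$.

Suppose that $\tau R^\star\ge128JN\Lambda^2$. Then $m\zeta\ge32\Lambda^2$, and comparing scores gives

$$2mF(\hat S_j)\ge m\zeta/4-4\Lambda^2\ge m\zeta/8 .$$

Thus $a=\sum_{i\in\hat S_j}r_iv_i\ge\zeta/16$. All prices in $\hat S_j$ are at least $\zeta$, so

$$R(\hat S_j)\ge\frac a{1+a/\zeta}\ge\frac\zeta{17}\ge\frac{R^\star}{34}.$$

The algorithm offers $\hat S_j$ with probability at least $1/(2J)$. Its distribution therefore has revenue at least $R^\star/(68J)$ whenever the traffic has reached this threshold.

The collected revenue is at most $2\tau R^\star+2\Lambda$, so the algorithm cannot stop before the threshold is reached. This proves the guarantee on $\pi_0$. The conditional means of the revenue sum to $O(JN\Lambda^2)$ over the entire warm-up, again by Lemma 3.2. The rounds after the threshold thus contribute $O(J^2N\Lambda^2)$ to $\mathsf{OPT}$, and the earlier rounds contribute $O(JN\Lambda^2)$. The regret is at most the sum of these contributions. ∎

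## 4 Attacks against other assortment algorithms

Algorithm 1 allows for an unknown market size, and it randomizes the assortment in every round. The two attacks below show what can happen without these features. Both fix the traffic in advance.

### 4.1 Light traffic

The MNL-UCB algorithm [AAGZ19] repeats an assortment until a customer declines, and calls this an epoch. Suppose a product has been offered in $n$ epochs with $\hat v$ sales per epoch on average. Its index is $\hat v$ plus a positive bonus that is $O(\sqrt{\hat v\log(NT)/n}+\log(NT)/n)$. The algorithm offers an optimal assortment for these indices. On sales data, the direct implementation treats every round without a sale as a refusal.

**Proposition 4.1.** *Let $r=(1,1/3)$ and $v=(1,1)$, with all assortments feasible and $q^t=1/10$. This implementation of MNL-UCB has expected regret at least $T/180-O(\log T)$.*

*Proof.* Product 1 has the highest price and is always offered. Every round has sale probability at most $1/10$. By a Chernoff bound, with probability at least $1-1/T$, the first $n$ epochs contain at most $n/4$ sales for all $n\ge C\log T$.

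On this event, after $O(\log T)$ rounds the index of product 1 stays below $1/2$. The predicted revenue of $\{1\}$ is then below $r_2=1/3$, so the algorithm offers both products. Since $R(\{1\})=1/2$ and $R(\{1,2\})=4/9$, each such round has regret $1/180$. ∎

### 4.2 Drifting traffic

In the standard MNL-bandit, $O(N\log T)$ assortment changes suffice for regret $\tilde O(\sqrt{NT})$ [DLZZ20]. Under hidden traffic, a difference in sales between distant periods may be due to drift. The next result quantifies the resulting cost. Its lower bound is a multiplicative version of the construction of Dekel, Ding, Koren, and Peres [DDKP14]; see [AT18] for switching budgets in adversarial bandits.

**Theorem 4.2.** *Let $2\le N\le W\le T$. Consider traffic fixed in advance and algorithms that never change the assortment more than $W$ times, counting the first offer.*

1. *For every $\mathcal F$, some such algorithm has expected regret $O\big(T\sqrt{N/W}\log^2(NT\bar v)\big)$.*
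2. *For $\mathcal F=\{S:|S|\le1\}$, every such algorithm has expected regret $\Omega\big(T\sqrt{N/W}/\log^{3/2}T\big)$ on some instance.*

*Proof.* For the first part, form $W$ periods of $m=\lceil T/W\rceil$ rounds, padding with rounds of zero traffic. Run Algorithm 1 with one draw per period, and give it the outcome of a uniformly random round of that period. It then faces our model with the average traffic of each period. The true expected regret is $m$ times its expected regret, and Theorem 3.1 applies.

For the second part, set all prices to $1$ and choose a best product $i$ uniformly. Choose the weights so that a customer buys $i$ with probability $1/2$ when shown it, and any other product with probability $e^{-\eta}/2$.

Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set $U_0=0$ and $U_t=U_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma=1/(C\log T)$. The traffic is $q^t=\min\{1,e^{U_t-1}\}$. Each $U_t$ has variance at most $\sigma^2(1+\log_2T)$, so the event $E=\{\max_t|U_t|\le1\}$ has probability at least $0.9$.

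Put $O_t=U_t+\eta\mathbf 1[S^t=\{i\}]$, with $S^0=\emptyset$. Consider a simulated game in which a nonempty offer sells with probability $\min\{1,e^{O_t-1-\eta}/2\}$. It can be coupled to agree with the real game on $E$. Let $\mathbb P_i$ be the joint law of its offers, its sales, and the $O_t$. Let $\mathbb P_0$ be the law obtained with $O_t=U_t$.

The increments $O_t-O_{t^-}$ are conditionally Gaussian, so the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\eta^2}{2\sigma^2}\,\mathbb E_0\,\#\big\{t:\text{exactly one of }S^t,S^{t^-}\text{ equals }\{i\}\big\}.$$

A change of assortment involves at most two products and lies in at most $1+\log_2T$ of the intervals $(t^-,t]$. The divergences therefore sum over $i$ to at most $\eta^2W(1+\log_2T)/\sigma^2$.

Choose $\eta=0.1\,\sigma\sqrt{N/(W(1+\log_2T))}\le1$. By Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $0.1$. In the simulated game, the best product is thus offered in an expected fraction at most $1/N+0.1\le0.6$ of the rounds.

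It follows that, in expectation, there are at least $0.3T$ rounds in which $E$ holds and the best product is not offered. Each loses at least $e^{-2}(1-e^{-\eta})/2=\Omega(\eta)$ in the real game. Some fixed choice of $i$ and of the traffic therefore has expected regret $\Omega(\eta T)$. ∎

## 5 Conclusion

Sales data alone suffice to learn an MNL assortment at the minimax rate, up to logarithms, even under adversarial traffic. A revenue clock reduces the traffic to one unknown scalar, and the affine relation between product sales and total sales makes that scalar inexpensive to handle. The seller does have to change assortments much more often than one who observes arrivals.

Two questions remain. Our constants, logarithmic factors, and running time are large, and a practical algorithm with the same rate would be valuable. Our analysis also requires fixed weights. We do not know the optimal regret under hidden traffic when the weights depend on changing features.
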